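\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Excitation Along the Desired Trajectory Suffices to Learn Optimal Tracking for Smooth Reflected Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that learn optimal tracking controllers for nonlinear systems typically rely on probing signals, or on excitation conditions that cannot be checked without knowing the plant. This paper gives a condition on the desired trajectory alone. The plant is an unknown smooth control affine system with nondegenerate additive noise, reflected at the boundary of a compact convex set. Its input matrix satisfies a rank condition, the cost is quadratic, and the desired trajectory is known in advance. There is one finite list of monomials in the desired trajectory and the derivatives of its command signal, fixed by the dimensions, whose persistent excitation makes the optimal policy of every such plant exciting. As a consequence, a certainty equivalent controller with no probing and no parametric model converges to the optimal policy, with regret $O(t^{\epsilon})$ for every $\epsilon>0$. The regret is logarithmic on known, bounded, linearly parameterized classes with a uniform rank bound. For a constant desired trajectory, it is at least of order $\sqrt{t}$ on some one-parameter classes. The length of the list is computable but is not estimated, and explicit trajectories are given that excite it whatever its length.
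\end{abstract}

\section{Introduction}

A controller that learns online has to use one input for two purposes: keeping the cost low, and producing the data from which a better policy is computed. In approximate dynamic programming (ADP), the second purpose is usually covered by assuming that a regressor evaluated along the closed-loop trajectory is persistently exciting (PE) \cite{VL}. The assumption depends on the plant and on the policy being learned. A probing signal is therefore added in practice, at the expense of performance.

In a tracking problem, the desired trajectory is a natural substitute for probing. A sufficiently rich reference yields parameter convergence in linear model reference adaptive control \cite{BS} and in linear minimum variance tracking \cite{KP}. Kamalapurkar, Dinh, Bhasin, and Dixon \cite{KDBD} developed ADP for nonlinear optimal tracking under a closed-loop PE assumption. They left open whether PE along the desired trajectory can be made sufficient, and whether the model-based desired control can be avoided. Subsequent work replaces PE by a rank condition on extrapolated Bellman errors, which depends on the estimates \cite{KAWD}, or gives frequency conditions under which a chosen polynomial basis is PE along a prescribed state trajectory \cite{Karg}.

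When the control effort is penalized, there is a structural obstacle known as the closed-loop identifiability problem \cite{Pold,CK}. A feedback $\mu$ reveals only the combination $f+g\mu$ of the drift $f$ and the input matrix $g$, even if noise carries the state everywhere. The optimal policy depends on $f$ and $g$ separately. For this reason, the regret of linear quadratic regulation is of order $\sqrt t$ in general \cite{SF}, and the same order is achieved for classes of nonlinear systems \cite{Kakade}. Logarithmic or polylogarithmic regret is available for finitely parameterized models under identifiability or self-exploration conditions \cite{Basei,STZ,Liu,Wang,BHX}. The closest nonlinear results, \cite{Wang} and \cite{BHX}, are episodic, and their excitation conditions involve the unknown plant. For example, \cite{Wang} assumes that the unknown optimal policy is PE.

In this paper, excitation of the optimal policy is deduced from a PE condition in which the plant does not appear. The regressor is a finite vector of monomials, and the same vector serves all smooth plants of a given dimension that satisfy a rank condition (Theorem \ref{thm:exc}). The key step is a polynomial identity satisfied by every smooth solution of the Hamilton-Jacobi-Bellman (HJB) equation. It shows that the optimal policy can fail to excite only if the desired trajectory satisfies an algebraic differential equation of bounded order and degree. It follows that certainty equivalent control along a single trajectory learns the optimal policy without probing. The regret is logarithmic or polylogarithmic on bounded linear or analytic classes (Theorem \ref{thm:main}), and it is $O(t^\epsilon)$ for every $\epsilon>0$ with no prior bounds on the plant (Theorem \ref{thm:all}).

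The setting differs from \cite{KDBD} in two ways. The cost penalizes the whole input, so no desired control is needed. The plant is driven by noise and confined to a compact set by reflection, so all of the state space is visited and stabilization is not at issue. Noise alone does not remove the identifiability obstacle (Proposition \ref{prop:lower}).

Differential elimination is an established tool for identifiability \cite{LG,Byrne}. The proof below also uses K\"ahler differentials as in \cite{Johnson}, and the ultraproduct method for uniform bounds of \cite{DS}.

\section{Formulation of the optimal tracking problem}

Throughout, smooth means $C^\infty$, and $\|\cdot\|_k$ is the largest supremum norm of a derivative of order at most $k$. Let $\Omega\subset\R^n$ be a compact convex set with nonempty interior, smooth boundary, and outward unit normal $\mathbf n$. Lebesgue measure on $\Omega$ is normalized to have mass one. The measured state $x\in\Omega$ obeys
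\begin{equation}
dx=\big(f(x)+g(x)u\big)dt+\sqrt{2\nu}\,dw-\mathbf n(x)\,d\ell ,\label{eq:sys}
\end{equation}
where $u\in\R^m$ is the input, $\nu>0$ is known, $w$ is a standard Brownian motion in $\R^n$, and $\ell$ is the boundary local time \cite{LS}. A \emph{plant} is a pair $\theta=(f,g)$ of smooth maps $f:\Omega\to\R^n$ and $g:\Omega\to\R^{n\times m}$. The true plant $\theta^*$ is unknown.

A control is admissible if it is a nonanticipative function of the state path and of an independent random seed, and is bounded on bounded time intervals. Solutions of (\ref{eq:sys}) are weak solutions, obtained from reflected Brownian motion by Girsanov's theorem.

\begin{assumption}\label{A:traj}
The desired trajectory $x_d:\R_{\ge0}\to\R^n$ is known in advance and satisfies $\dot x_d=Ax_d+B\rho$, where $A\in\R^{n\times n}$, $B\in\R^{n\times p}$, and the command $\rho$ is smooth. The signals $x_d$, $\rho$, and each derivative of $\rho$ are bounded.
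\end{assumption}

Let $e\triangleq x-x_d$, and let $Q$ and $R$ be symmetric positive definite matrices. The cost and the regret of a control are
\[
J_t(u)\triangleq\E\int_0^t\big(e^\top Qe+u^\top Ru\big)d\tau,\qquad \Reg(t)\triangleq J_t(u)-\inf_{u'}J_t(u'),
\]
where the infimum is over all admissible controls, including those designed with knowledge of $\theta^*$.

\begin{assumption}\label{A:rank}
The matrix $B^\top Qg(x)$ has full column rank for every $x\in\Omega$.
\end{assumption}

For $A=0$ and $B=I$, Assumption \ref{A:rank} is the full column rank condition on $g$ used in \cite{KDBD}. It also holds for fully actuated mechanical systems, with $\rho$ the desired acceleration. Let $\M(k,L)$ be the set of plants such that
\[
\|\theta\|_k\le L,\qquad |B^\top Qg(x)a|\ge|a|/L\quad\forall x\in\Omega,\ a\in\R^m .
\]
For each $k$, a plant that satisfies Assumption \ref{A:rank} belongs to $\M(k,L)$ for all large $L$.

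With $G\triangleq gR^{-1}g^\top$, the HJB equation of a plant $\theta$ is
\begin{equation}
\partial_tV+\nu\Delta V+f^\top\nabla V-\tfrac14\nabla V^\top G\nabla V+e^\top Qe=0,\qquad \partial_{\mathbf n}V=0\ \text{on }\partial\Omega.\label{eq:HJB}
\end{equation}
Lemma \ref{lem:HJB} shows that (\ref{eq:HJB}) has a smooth solution $V_\theta$ on $\Omega\times\R_{\ge0}$ with bounded gradient, and that this gradient is unique. The optimal policy is
\begin{equation}
\mu_\theta(x,t)\triangleq-\tfrac12R^{-1}g(x)^\top\nabla V_\theta(x,t).\label{eq:mu}
\end{equation}
Indeed, with $|a|_R^2\triangleq a^\top Ra$, It\^o's formula and completion of squares give
\begin{equation}
J_t(u)=V_{\theta^*}(x(0),0)-\E V_{\theta^*}(x(t),t)+\E\int_0^t|u-\mu_{\theta^*}|_R^2\,d\tau.\label{eq:verif}
\end{equation}
Writing $\osc$ for the maximum minus the minimum over $\Omega$, it follows that
\begin{equation}
\Big|\Reg(t)-\E\int_0^t|u-\mu_{\theta^*}|_R^2\,d\tau\Big|\le\sup_{\tau\geq0}\osc V_{\theta^*}(\cdot,\tau)<\infty.\label{eq:reg}
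\end{equation}

\section{Certainty equivalent solution}

For an integer $K\ge1$, let $Y_K(t)$ be the vector of all monomials of degree at most $K$ in the entries of $x_d,\rho,\dot\rho,\dots,\rho^{(K)}$. Lemma \ref{lem:identity} provides an integer $K$ that depends only on $n$ and $p$. The following assumption refers to that integer.

\begin{assumption}\label{A:PE}
There exist $T,\underline y>0$ such that $\int_t^{t+T}Y_KY_K^\top d\tau\ge\underline y\,I$ for all $t\ge0$.
\end{assumption}

Let $H\triangleq T+1$, $t_j\triangleq(2^j-1)H$, and $\varepsilon_j\triangleq2^{-j/2}$. Epoch $j$ is the interval $[t_j,t_{j+1})$, which consists of $2^j$ windows of length $H$.

The state spends zero time on the boundary, and $\ell$ grows only there. Hence the process $y$ defined by $dy=\mathbf 1_{\{x\notin\partial\Omega\}}dx$ is observed, and it satisfies $dy=F_{\theta^*}dt+\sqrt{2\nu}\,dw$, where $F_\theta\triangleq f(x)+g(x)u$. The least squares loss of a candidate plant on epoch $j$ is
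\begin{equation}
\mathcal L_j(\theta)\triangleq\int_{t_j}^{t_{j+1}}|F_\theta|^2dt-2\int_{t_j}^{t_{j+1}}F_\theta^\top dy.\label{eq:loss}
\end{equation}
Given a class $\M\subseteq\M(k,L)$ with $k\ge1$, let $\Theta_j$ be a maximal $\varepsilon_j$-separated subset of $\M$ in the norm $\|\cdot\|_0$. This set is finite, and every plant in $\M$ is within $\varepsilon_j$ of it.

\begin{algorithm}[H]
Select any $\hat\theta_0\in\M$. For $j=0,1,2,\dots$:

\emph{Control.} From $\hat\theta_j$, compute a Borel policy $\pi_j$ such that $|\pi_j-\mu_{\hat\theta_j}|\le\varepsilon_j$ on $\Omega\times[t_j,t_{j+1}]$. Apply $u=\pi_j(x,t)$ during epoch $j$.

\emph{Identification.} Let $\hat\theta_{j+1}$ be the first minimizer of $\mathcal L_j$ in a fixed ordering of $\Theta_j$.
\caption{\label{alg}Certainty Equivalent Tracking}
\end{algorithm}

The choice $\pi_j=\mu_{\hat\theta_j}$ is allowed. The tolerance is included only so that the HJB equation of the model may be solved approximately.

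\section{Convergence Analysis}

Suppose that a candidate differs from the true plant by $(\phi,\gamma)$, and that the policy $\mu_\theta$ is applied. The drifts then differ by $h=\phi+\gamma\mu_\theta$. If $a(x)^\top$ is the $i$th row of $\gamma$, then (\ref{eq:mu}) gives
\begin{equation}
\partial_t\big(X^\top\nabla V_\theta\big)=-2\,\partial_th_i,\qquad X\triangleq gR^{-1}a.\label{eq:X}
\end{equation}
An error in the input matrix is therefore invisible only if some directional derivative of the value function is constant in time. Lemmas \ref{lem:elim} and \ref{lem:identity} rule this out algebraically. Lemmas \ref{lem:noise} and \ref{lem:HJB} supply the bounds that make the conclusion quantitative. Theorems \ref{thm:main} and \ref{thm:all} then give the convergence results.

\subsection{An identity for the HJB equation}

The data of (\ref{eq:HJB}) and a vector field $X$ are first treated as indeterminates. Let $\mathcal A$ be the polynomial ring over $\mathbb Q$ in $\nu$ and the entries of $x,A,B,Q,\partial^\alpha f,\partial^\alpha G,\partial^\alpha X$, for all multi-indices $\alpha\in\mathbb N^n$, with $Q$ symmetric. It has the natural commuting derivations $\partial_1,\dots,\partial_n$, for which $\partial_ix_j=\delta_{ij}$ and $\nu,A,B,Q$ are constants. A \emph{$\partial$-algebra} is a commutative $\mathcal A$-algebra with commuting derivations that extend these. Define $b\triangleq B^\top QX$.

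For a $\partial$-algebra $\mathcal S$, let $\mathcal S\langle V\rangle$ be the polynomial ring over $\mathcal S$ in the entries of an $n$-vector $z$, the entries of $p$-vectors $\rho_0,\rho_1,\dots$, and scalars $V_\alpha$, $\alpha\in\mathbb N^n$. These stand for $x_d$, $\rho^{(j)}$, and $\partial^\alpha V$. The derivations are extended by $\partial_iz=0$, $\partial_i\rho_j=0$, and $\partial^\beta V_\alpha=V_{\alpha+\beta}$. A further derivation $\partial_t$, which vanishes on $\mathcal S$, is defined by
\begin{gather*}
\partial_tz=Az+B\rho_0,\qquad\partial_t\rho_j=\rho_{j+1},\\
\partial_tV_\alpha=\partial^\alpha\Big(-\nu\Delta V_0-f^\top\nabla V_0+\tfrac14\nabla V_0^\top G\nabla V_0-(x-z)^\top Q(x-z)\Big).
\end{gather*}
Let $E_j\triangleq\partial_t^j(X^\top\nabla V_0)$. Then $E_1-2X^\top Qz$ is a polynomial over $\mathcal A$ in the $V_\alpha$ alone. By induction,
\begin{equation}
E_{j+2}=2b^\top\rho_j+\big(\text{a polynomial over $\mathcal A$ in $z,\rho_0,\dots,\rho_{j-1}$ and the $V_\alpha$}\big),\qquad j\ge0.\label{eq:lead}
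\end{equation}
Let $\mathcal J_{\mathcal S}\subseteq\mathcal S\langle V\rangle$ be the ideal generated by all $\partial^\alpha E_j$ with $j\ge1$.

The following standard fact is used twice. In a $\partial$-algebra, an ideal that is stable under the $\partial_i$ and disjoint from a multiplicative set lies in a prime ideal with the same two properties. To see this, take any prime $\mathfrak q$ that contains the ideal and avoids the set. The required prime is the kernel of the Taylor homomorphism $a\mapsto\sum_\alpha(\partial^\alpha a\bmod\mathfrak q)\,\xi^\alpha/\alpha!$, whose target is a power series ring over an integral domain.

\begin{lem}\label{lem:elim}
Let $\F$ be a $\partial$-algebra that is a field, and suppose that $b\ne0$ in $\F^p$. Then $\mathcal J_\F$ contains a nonzero element of $\F[z,\rho_0,\rho_1,\dots]$.
\end{lem}
\begin{IEEEproof}
Suppose not. Then $\mathcal J_\F$ lies in a prime ideal $\mathfrak p$ that is stable under the $\partial_i$ and contains no nonzero element of $\F[z,\rho_0,\rho_1,\dots]$. Let $\mathbb L$ be the fraction field of $\F\langle V\rangle/\mathfrak p$. In $\mathbb L$, all $E_j$ with $j\ge1$ vanish, and the entries of $z,\rho_0,\rho_1,\dots$ are algebraically independent over $\F$.

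Consider the $\mathbb L$-vector space of K\"ahler differentials of $\mathbb L$ over $\F$. In characteristic zero, algebraically independent elements have linearly independent differentials. The rule $\partial_i(a\,\mathrm da')=(\partial_ia)\,\mathrm da'+a\,\mathrm d(\partial_ia')$ makes this space a left module over the ring $\mathbb L[\partial]$ of linear differential operators \cite{Johnson}. That ring is left Noetherian, because its associated graded ring is a polynomial ring in $n$ variables over a field.

Let $\mathcal N_j$ be the span of the entries of $\mathrm dz,\mathrm d\rho_0,\dots,\mathrm d\rho_{j-1}$. It is a submodule, since the $\partial_i$ annihilate these entries. Let $\mathcal V\triangleq\mathbb L[\partial]\,\mathrm dV_0$, which contains every $\mathrm dV_\alpha$. Taking differentials in (\ref{eq:lead}) gives
\[
b^\top\mathrm d\rho_j\in\mathcal V+\mathcal N_j .
\]
Since $b\neq0$, linear independence gives $b^\top\mathrm d\rho_j\in\mathcal N_{j+1}\setminus\mathcal N_j$. Thus $\mathcal V$ contains an element of $\mathcal N_{j+1}\setminus\mathcal N_j$ for every $j$, and the submodules $\mathcal V\cap\mathcal N_j$ increase strictly. This is impossible in a cyclic module over a left Noetherian ring.
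\end{IEEEproof}

The relation in Lemma \ref{lem:elim} depends on the field, and so on the plant. The next lemma removes that dependence. Let $D$ be the length of $Y_K$, now regarded as a vector of monomials in $z,\rho_0,\dots,\rho_K$. Let $\mathcal B_K$ be the polynomial ring over $\mathcal A$ in $D$ independent copies of the variables $z,\rho_j,V_\alpha$, marked by superscripts $[l]$. Define
\[
\Gamma_K\triangleq\det\big[Y_K^{[1]}\ \cdots\ Y_K^{[D]}\big]\in\mathcal B_K .
\]

\begin{lem}\label{lem:identity}
There exist positive integers $K$ and $N$, depending only on $n$ and $p$, and finitely many $C_{l,\alpha,j}\in\mathcal B_K$, such that
\begin{equation}
\big(b^\top b\;\Gamma_K\big)^N=\sum_{l=1}^D\sum_{\alpha}\sum_{j\ge1}C_{l,\alpha,j}\,\partial^\alpha E_j^{[l]}.\label{eq:identity}
\end{equation}
\end{lem}
\begin{IEEEproof}
Suppose not. For every $K$, the ideal generated by the $\partial^\alpha E_j^{[l]}$, $j\ge1$, then avoids all powers of $b^\top b\,\Gamma_K$. It lies in a prime ideal that is stable under the $\partial_i$ and avoids these powers. Let $\F_K$ be the fraction field of the quotient. In the $\partial$-algebra $\F_K$,
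\begin{equation}
\partial^\alpha E_j^{[l]}=0\quad(j\ge1),\qquad b^\top b\ne0,\qquad\Gamma_K\ne0.\label{eq:FK}
\end{equation}

Let $\F$ be the ultraproduct of the $\F_K$ with respect to a nonprincipal ultrafilter. It is a field and a $\partial$-algebra, and $b\neq0$ in it. By Lemma \ref{lem:elim}, there is a finite identity
\begin{equation}
\Pi=\sum_{\alpha,\,j\ge1}C_{\alpha,j}\,\partial^\alpha E_j,\qquad0\ne\Pi\in\F[z,\rho_0,\rho_1,\dots],\quad C_{\alpha,j}\in\F\langle V\rangle.\label{eq:Pi}
\end{equation}
On comparing coefficients, (\ref{eq:Pi}) amounts to finitely many polynomial equations and one inequation among finitely many elements of $\F$. Choose representatives of these elements. The equations and the inequation then hold in $\F_K$ for all $K$ in a set of the ultrafilter, and hence for arbitrarily large $K$.

Take such a $K$ for which every monomial of $\Pi$ is an entry of $Y_K$. Over $\F_K$, the left side of (\ref{eq:Pi}) becomes $\eta^\top Y_K$ with $0\ne\eta\in\F_K^D$. Substitute the elements $z^{[l]},\rho_j^{[l]},V_\alpha^{[l]}$ of $\F_K$ for the variables. By (\ref{eq:FK}), this gives $\eta^\top Y_K^{[l]}=0$ for every $l$. Hence $\Gamma_K=0$ in $\F_K$, which contradicts (\ref{eq:FK}).
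\end{IEEEproof}

For given $K$, $N$, and bounds on the orders and degrees of the multipliers, (\ref{eq:identity}) is a finite linear system over $\mathbb Q$. An identity can therefore be found by enumeration. Fix one. The variables $V_0^{[l]}$ occur neither on its left side nor in the $\partial^\alpha E_j^{[l]}$, so they can be set to zero in the multipliers. Let $M\geq2$ exceed $|\alpha|$ for every variable that occurs in the identity, and $|\alpha|+j$ for every term of its sum. Define
\[
P\triangleq2N(M+n+1),\qquad k_0\triangleq MP+n,\qquad\lambda\triangleq\frac1{32\nu}.
\]
The integers $M$, $P$, and $k_0$ depend only on $n$ and $p$.

\subsection{Bounds on the value function}

Below, $c$ and $C$ are positive constants that may change from line to line. They depend on $\Omega,\nu,Q,R,A,B$, the desired trajectory, and the bounds assumed in each statement. They do not depend on time or on the particular plants. Conditional expectation given the history up to time $t$ is denoted by $\E_t$.

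\begin{lem}\label{lem:noise}
Let $x$ obey (\ref{eq:sys}) with $f+gu$ replaced by any adapted drift that is bounded by a constant. Then, for every Borel function $\psi\ge0$ on $\Omega$,
\begin{equation}
c\Big(\int_\Omega\psi^{1/2}\Big)^2\le\E_t\,\psi(x(t+1))\le C\Big(\int_\Omega\psi^2\Big)^{1/2}.\label{eq:mix}
\end{equation}
For every Borel function $h(x,t)$ that is bounded by a given constant,
\begin{equation}
\E_t\exp\Big(-\lambda\int_t^{t+H}|h(x(\tau),\tau)|^2d\tau\Big)\le\exp\Big(-c\,\|h\|^2_{L^1(\Omega\times[t+1,t+H])}\Big).\label{eq:window}
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $\E_t^0$ refer to reflected Brownian motion started at $x(t)$. The Girsanov density on $[t,t+H]$ and its inverse have bounded second moments. For a path functional $\Xi\ge0$, the Cauchy-Schwarz inequality therefore gives
\[
(\E_t^0\Xi)^2\le C\,\E_t\Xi^2,\qquad(\E_t\Xi)^2\le C\,\E_t^0\Xi^2 .
\]
The Neumann heat kernel of $\Omega$ lies between two positive constants for times in $[1,H]$. This proves (\ref{eq:mix}). Taking $\Xi=\int_{t+1}^{t+H}|h|\,d\tau$ shows that $\E_t\int_t^{t+H}|h|^2d\tau\ge c\|h\|_{L^1(\Omega\times[t+1,t+H])}^2$. Since $e^{-\lambda s}\le1-cs$ for $s\geq0$ in a bounded range, (\ref{eq:window}) follows.
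\end{IEEEproof}

\begin{lem}\label{lem:HJB}
Under Assumption \ref{A:traj}, for each $\theta\in\M(k_0,L)$, equation (\ref{eq:HJB}) has a smooth solution on $\Omega\times\R_{\ge0}$ with $\|\nabla V_\theta\|_M\le C$, where the norm includes time derivatives. All smooth solutions with bounded gradient have the same gradient. Moreover,
\begin{equation}
\|\mu_\theta-\mu_{\theta'}\|_0\le C\|\theta-\theta'\|_0\qquad\forall\theta,\theta'\in\M(k_0,L).\label{eq:lip}
\end{equation}
\end{lem}
\begin{IEEEproof}
Write $q\triangleq e^\top Qe\in[0,\bar q]$. Fix $t_f>0$, and let $V$ solve (\ref{eq:HJB}) with $V(\cdot,t_f)=0$. By standard semilinear parabolic theory \cite{LSU,Lieb}, $V$ exists backward from $t_f$ as long as $\nabla V$ remains bounded. It is smooth for $t<t_f$, and $V$ and $\nabla V$ are continuous up to $t_f$. The following bounds are independent of $t_f$.

\emph{Oscillation.} Choose $\kappa>0$ with $G\le4\nu\kappa I$, and let $\mathcal D\triangleq\partial_t+\nu\Delta+f^\top\nabla$. Equation (\ref{eq:HJB}) gives $\mathcal DV\ge-\bar q$ and $\mathcal De^{-\kappa V}\ge0$. Hence, for the uncontrolled process started at $x$ at time $t$,
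\begin{equation}
-\kappa^{-1}\log\E\,e^{-\kappa V(x(t+s),t+s)}\le V(x,t)\le\bar qs+\E\,V(x(t+s),t+s).\label{eq:sandwich}
\end{equation}
In particular, $\osc V(\cdot,t)\le\osc V(\cdot,t+s)+\bar qs$. Subtract a constant so that $V(\cdot,t+1)$ has range $[0,O]$, and let $a$ be the measure of the set where $V(\cdot,t+1)\le O/2$. By (\ref{eq:mix}) and (\ref{eq:sandwich}),
\[
\max\big\{0,\,-\kappa^{-1}\log\big(Ca^{1/2}+e^{-\kappa O/2}\big)\big\}\le V(\cdot,t)\le\bar q+O-ca^2O/2 .
\]
Choose $a_0>0$, and then $O_0$, such that $Ca_0^{1/2}+e^{-\kappa O_0/2}\le e^{-\kappa\bar q}$ and $ca_0^2O_0/2\ge\bar q$. Suppose that $O\ge O_0$. If $a\ge a_0$, the upper bound is at most $O$. If $a<a_0$, the lower bound is at least $\bar q$. In both cases $\osc V(\cdot,t)\le O$. Backward induction yields $\osc V(\cdot,t)\le O_0+\bar q$ for all $t$.

\emph{Gradient.} Bernstein's method is used. Let $t'\le t_f$. By (\ref{eq:sandwich}), after a constant is added, $V=v^2$ with $1\le v\le C$ for $t\in[t'-1,t']$. Then $\partial_tv+\nu\Delta v+\Psi(x,t,v,\nabla v)=0$, where
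\[
\Psi(x,t,v,\zeta)\triangleq\frac{\nu|\zeta|^2}{v}+f^\top\zeta-\frac v2\zeta^\top G\zeta+\frac q{2v}.
\]
Here $\partial_v\Psi\le-c|\zeta|^2$ and $|\nabla_x\Psi|\le C(1+|\zeta|^2)$. The function $U\triangleq|\nabla v|^2$ therefore satisfies
\[
\partial_tU+\nu\Delta U+\nabla_\zeta\Psi^\top\nabla U\ge-2U\partial_v\Psi-2\nabla_x\Psi^\top\nabla v\ge c_1U^2-C_1
\]
for some constants $c_1,C_1>0$. Convexity of $\Omega$ and $\partial_{\mathbf n}v=0$ imply $\partial_{\mathbf n}U\le0$. The comparison principle gives
\[
U(x,t)\le\sqrt{C_1/c_1}+\frac1{c_1(t'-t)} .
\]
Thus $V$ exists on $[0,t_f]$, and $|\nabla V|\le C$ for $t\le t_f-1$.

\emph{Higher derivatives.} On each time interval of length two that ends before $t_f-1$, the function $V$ minus a constant is a bounded solution of a Neumann heat equation with bounded source. The Sobolev and Schauder estimates for this problem, localized in time \cite[Ch.~IV]{LSU}, can be iterated. Since $k_0\ge2M+2$, they bound the derivatives of $\nabla V$ in $(x,t)$ up to order $M$ by $C$, for $t\le t_f-3$. They also bound all higher derivatives independently of $t_f$, because $\theta$ is smooth. Normalize $V$ at one point and let $t_f\to\infty$ along a subsequence. The limit is the required $V_\theta$.

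\emph{Dependence on the plant.} Let $V$ and $V'$ be smooth solutions with bounded gradients for $\theta$ and $\theta'$. The difference $W\triangleq V-V'$ satisfies the Neumann condition and
\begin{gather*}
\partial_tW+\nu\Delta W+\big(f-\tfrac14G(\nabla V+\nabla V')\big)^\top\nabla W=-\varsigma,\\
\varsigma\triangleq(f-f')^\top\nabla V'-\tfrac14\nabla V'^\top(G-G')\nabla V' ,
\end{gather*}
where $\|\varsigma\|_0\le C\|\theta-\theta'\|_0$. Apply (\ref{eq:mix}) to the diffusion associated with this linear equation. Any Borel set or its complement has measure at least $1/2$. The laws of $x(t+1)$ from any two starting points are therefore within $1-c$ in total variation. It\^o's formula gives
\[
\osc W(\cdot,t)\le(1-c)\osc W(\cdot,t+1)+2\|\varsigma\|_0 .
\]
The oscillation is bounded in $t$, so iteration gives $\osc W(\cdot,t)\le C\|\varsigma\|_0$. By the maximum principle, $W$ is within $C\|\varsigma\|_0$ of a constant on each time interval of length two. The $W^{2,1}_{n+3}$ estimate and the Sobolev embedding then give $\|\nabla W\|_0\le C\|\varsigma\|_0$. This proves (\ref{eq:lip}), and the case $\theta=\theta'$ proves uniqueness.
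\end{IEEEproof}

\subsection{Excitation of the optimal policy}

\begin{thm}\label{thm:exc}
Let Assumptions \ref{A:traj} and \ref{A:PE} hold. For every $\theta\in\M(k_0,L)$, every $t\ge0$, and every nonzero smooth pair $\delta=(\phi,\gamma):\Omega\to\R^n\times\R^{n\times m}$,
\begin{equation}
\int_t^{t+T}\!\!\int_\Omega\big|\phi(x)+\gamma(x)\mu_\theta(x,\tau)\big|\,dx\,d\tau\ge c\,\|\delta\|_0\left(\frac{\|\delta\|_0}{\|\delta\|_M}\right)^{P}.\label{eq:exc}
\end{equation}
\end{thm}
\begin{IEEEproof}
Both sides are homogeneous of degree one in $\delta$, so assume that $\|\delta\|_M=1$. Let $h\triangleq\phi+\gamma\mu_\theta$, with norms taken on $\Omega\times[t,t+T]$. By Lemma \ref{lem:HJB}, $\|h\|_M\le C$. The integral form of the Cauchy-Binet formula gives
\[
\int_{[t,t+T]^D}\det\big[Y_K(\tau_1)\ \cdots\ Y_K(\tau_D)\big]^2d\tau_1\cdots d\tau_D=D!\,\det\int_t^{t+T}Y_KY_K^\top d\tau\ge D!\,\underline y^{D}.
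\]
Hence there are times $\tau_1,\dots,\tau_D\in[t,t+T]$ at which the determinant has modulus at least $c$.

Fix $x\in\Omega$, let $a^\top$ be the $i$th row of $\gamma$, and define $X$ by (\ref{eq:X}). Evaluate (\ref{eq:identity}) by giving the variables of $\mathcal A$ their actual values at $x$, and by setting
\[
z^{[l]}=x_d(\tau_l),\qquad\rho_j^{[l]}=\rho^{(j)}(\tau_l),\qquad V_\alpha^{[l]}=\partial^\alpha V_\theta(x,\tau_l).
\]
By (\ref{eq:HJB}) and Assumption \ref{A:traj}, the formal derivations agree with the actual derivatives. By (\ref{eq:X}), $\partial^\alpha E_j^{[l]}$ takes the value $-2\,\partial_x^\alpha\partial_t^jh_i(x,\tau_l)$ for $j\ge1$. The multipliers are fixed polynomials in quantities bounded by $C$. Finally, $|b|=|B^\top QgR^{-1}a|\ge c|a|$. Therefore
\[
|a(x)|^{2N}\le C\|h\|_{M-1}.
\]
This holds for every row and every $x$. Since $\|\phi\|_0\le\|h\|_0+C\|\gamma\|_0$ and $\|h\|_0\le C$, it follows that $\|\delta\|_0^{2N}\le C\|h\|_{M-1}$. The Gagliardo-Nirenberg inequality on the convex set $\Omega\times[t,t+T]\subset\R^{n+1}$ states that
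\[
\|h\|_{M-1}^{M+n+1}\le C\|h\|_{L^1}\|h\|_M^{M+n}.
\]
Thus $\|h\|_{L^1}\ge c\|\delta\|_0^P\ge c\|\delta\|_0^{P+1}$, which is (\ref{eq:exc}).
\end{IEEEproof}

The proof uses the noise and the boundary condition only through the bound on $\|\nabla V_\theta\|_M$. Inequality (\ref{eq:exc}) therefore also holds for $\nu=0$, for any smooth solution of the HJB equation with such a bound.

Because Theorem \ref{thm:exc} applies to the optimal policy of every model, the data are informative even when the current model is wrong.

\begin{lem}\label{lem:ls}
Let Assumptions \ref{A:traj} and \ref{A:PE} hold, and let the control on epoch $j$ be as in Algorithm \ref{alg}. Let $\theta^*,\hat\theta_j,\theta,\theta^\circ\in\M(k_0,L)$, where $\|\theta^\circ-\theta^*\|_0\le\varepsilon_j$. Define $d\triangleq\|\theta-\theta^*\|_0$ and
\[
\beta_j(\theta)\triangleq\E_{t_j}\exp\big(\lambda\mathcal L_j(\theta^\circ)-\lambda\mathcal L_j(\theta)\big).
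\]
Then $\beta_j(\theta)\le C$. There is also a constant $c_0>0$ such that, if $\Lambda\ge1$ satisfies $\|\theta-\theta^*\|_M\le\Lambda\max(d,\varepsilon_j)$ and $\varepsilon_j\Lambda^P\le c_0$, then
\begin{equation}
\beta_j(\theta)\le C\exp\Big(-\frac{c\,d^2}{\varepsilon_j^2\Lambda^{2P}}\Big).\label{eq:ls}
\end{equation}
\end{lem}
\begin{IEEEproof}
All integrals are over epoch $j$. Define
\[
S\triangleq\int|F_\theta-F_{\theta^*}|^2dt,\qquad S^\circ\triangleq\int|F_{\theta^\circ}-F_{\theta^*}|^2dt,\qquad Z\triangleq2\lambda\sqrt{2\nu}\int(F_\theta-F_{\theta^\circ})^\top dw .
\]
Then $S^\circ\le C2^j\varepsilon_j^2=C$. By the choice of $\lambda$, the quadratic variation satisfies $\langle Z\rangle\le\frac\lambda2(S+S^\circ)$. From (\ref{eq:loss}),
\[
\lambda\mathcal L_j(\theta^\circ)-\lambda\mathcal L_j(\theta)=Z-\lambda S+\lambda S^\circ\le Z-\langle Z\rangle-\tfrac\lambda2S+C.
\]
Since $\E_{t_j}e^{2Z-2\langle Z\rangle}\le1$, the Cauchy-Schwarz inequality gives $\beta_j(\theta)\le C(\E_{t_j}e^{-\lambda S})^{1/2}\le C$. This also proves (\ref{eq:ls}) for $d<\varepsilon_j$.

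For $d\ge\varepsilon_j$, write $\theta-\theta^*=(\phi,\gamma)$ and $h=\phi+\gamma\pi_j$, so that $S=\int|h(x(t),t)|^2dt$. Apply Theorem \ref{thm:exc} to the policy of $\hat\theta_j$. On the last $T$ time units of each window,
\[
\|h\|_{L^1}\ge c\,d\Lambda^{-P}-C\varepsilon_jd\ge\tfrac c2\,d\Lambda^{-P},
\]
provided $c_0$ is small enough. Applying (\ref{eq:window}) successively to the $2^j=\varepsilon_j^{-2}$ windows proves (\ref{eq:ls}).
\end{IEEEproof}

\subsection{Trajectory conditions and trajectory selection}

Assumption \ref{A:PE} can be met by an arbitrarily small oscillation about a set point. Let $A\bar x+B\bar\rho=0$, and consider the finite or infinite sums
\begin{equation}
\rho(t)=\bar\rho+\sum_la_lv_l\cos\omega_lt,\qquad x_d(t)=\bar x+\sum_la_l\operatorname{Re}\big[(\mathrm i\omega_lI-A)^{-1}Bv_l\,e^{\mathrm i\omega_lt}\big].\label{eq:sines}
\end{equation}
Here each $v_l$ is a coordinate vector of $\R^p$, and the $a_l$ are nonzero reals with $\sum_l|a_l|<\infty$. The $\omega_l$ are linearly independent over $\mathbb Q$ and lie in a compact interval on which $\mathrm i\omega I-A$ is invertible.

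\begin{prop}\label{prop:sines}
Let $(A,B)$ be controllable. If each coordinate vector occurs at least $2n+(p+1)(K+1)$ times among the $v_l$, then (\ref{eq:sines}) satisfies Assumptions \ref{A:traj} and \ref{A:PE}. In particular, if each occurs infinitely often, the assumptions hold whatever the value of $K$.
\end{prop}
\begin{IEEEproof}
Assumption \ref{A:traj} is immediate. The vector $(x_d,\rho,\dots,\rho^{(K)})$ has $n'\triangleq n+p(K+1)$ entries. It is a continuous function $\Phi$ of the phases $\omega_lt$ on a product of circles. The derivative of $\Phi$ in the $l$th phase depends only on that phase.

Suppose that fewer than $n'$ phases have been fixed, with linearly independent derivatives. Take a nonzero real covector $(\eta,\eta_0,\dots,\eta_K)$ that annihilates these derivatives. By controllability, the rational function
\[
s\mapsto\eta^\top(sI-A)^{-1}Bv+\sum_{j=0}^Ks^j\eta_j^\top v
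\]
is nonzero for some coordinate vector $v$. It has at most $n+K$ zeros, so it is nonzero at $\mathrm i\omega_l$ for an unused index $l$ with $v_l=v$. The $l$th phase can then be fixed so that its derivative is not annihilated. After $n'$ such steps, the inverse function theorem shows that the range of $\Phi$ has nonempty interior.

No nonzero polynomial vanishes on that range. The Gram matrix of the monomials with respect to Haar measure is therefore positive definite. By the Kronecker-Weyl theorem, $T^{-1}\int_t^{t+T}Y_KY_K^\top d\tau$ converges to this matrix as $T\to\infty$, uniformly in $t$.
\end{IEEEproof}

Without the oscillation, fast learning is impossible in general. The next statement adapts the perturbation used for linear systems in \cite{Pold,SF}. For constant $x_d$, the uniqueness in Lemma \ref{lem:HJB} shows that optimal policies do not depend on time.

\begin{prop}\label{prop:lower}
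Let $x_d\equiv\bar x$. Let $\theta_0=(f,g)$ satisfy Assumption \ref{A:rank}, and suppose that its optimal policy $\mu_0$ is not identically zero. Define $\theta_s\triangleq(f-sg\mu_0,(1+s)g)$ for $s\in[0,1]$. There is $c>0$ such that, for all large $t$, every admissible control has $\Reg(t)\ge c\sqrt t$ on $\theta_0$ or on $\theta_{t^{-1/4}}$.
\end{prop}
\begin{IEEEproof}
The plants $\theta_s$ lie in a common set $\M(k_0,L)$. Let $\mu_s$ be the optimal policy of $\theta_s$, and let $h\triangleq\mu_s-\mu_0$. By (\ref{eq:lip}), $|h|\le Cs$.

The drift of $\theta_s$ is $f+gu+sg(u-\mu_0)$. On this plant, (\ref{eq:verif}) holds with $V_{\theta_0}$ in place of $V_{\theta^*}$ and with the integrand $|u-\mu_0|_R^2-2s\mu_0^\top R(u-\mu_0)$. The integrand is $0$ for $u=\mu_0$ and $-s^2|\mu_0|_R^2$ for $u=(1+s)\mu_0$. By (\ref{eq:mix}), the policy $\mu_0$ thus has regret at least $cs^2t-C$ on $\theta_s$. By (\ref{eq:reg}) and (\ref{eq:mix}), the same regret is at most $C+Ct(s^3\|h\|_{L^1(\Omega)})^{1/2}$. Letting $t\to\infty$ gives $\|h\|_{L^1(\Omega)}\ge cs$.

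Now set $s=t^{-1/4}$, and define
\[
I_0\triangleq\int_0^t|u-\mu_0|^2d\tau,\qquad I_s\triangleq\int_0^t|u-\mu_s|^2d\tau,\qquad I_h\triangleq\int_0^t|h(x)|^2d\tau\le2I_0+2I_s .
\]
Let $\Pb_0$ and $\Pb_s$ be the laws on $[0,t]$ under the given control on $\theta_0$ and $\theta_s$. Let $\bar\Pb$ be the law under the policy $\mu_0$ on $\theta_0$. Applying (\ref{eq:window}) to $h/s$, and then Markov's inequality, gives $\bar\Pb(I_h<c_1\sqrt t)\le e^{-ct}$ for some $c_1>0$.

Let $\eta>0$ be a small constant. If the $\Pb_0$-mean of $I_0$ exceeds $\eta\sqrt t$, the claim follows from (\ref{eq:reg}). Otherwise, Girsanov's theorem bounds the relative entropies by
\[
\mathrm{KL}(\Pb_0\|\bar\Pb)\le C\eta\sqrt t,\qquad\mathrm{KL}(\Pb_0\|\Pb_s)\le Cs^2\eta\sqrt t=C\eta .
\]
By data processing, the first bound gives $\Pb_0(I_h<c_1\sqrt t)\le(C\eta\sqrt t+\log2)/(ct)$. For small $\eta$ and large $t$, the event $\{I_h\ge c_1\sqrt t,\ I_0\le c_1\sqrt t/4\}$ therefore has $\Pb_0$-probability at least $3/4$. By Pinsker's inequality, its $\Pb_s$-probability is at least $1/2$. On this event $I_s\ge c_1\sqrt t/4$, and (\ref{eq:reg}) completes the proof.
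\end{IEEEproof}

\subsection{Policy convergence and regret}

\begin{thm}\label{thm:main}
Let Assumptions \ref{A:traj} and \ref{A:PE} hold, and let $\theta^*\in\M\subseteq\M(k,L)$ with $k>k_0$. Under Algorithm \ref{alg},
\begin{equation}
\sup_{\Omega\times[t_j,t_{j+1}]}|\pi_j-\mu_{\theta^*}|\to0\quad\text{almost surely}.\label{eq:as}
\end{equation}
The following bounds hold for $t\ge2$, with constants that depend on $\M$ but not on $\theta^*$.
\begin{enumerate}
\item[(a)] $\Reg(t)\le Ct^{k_0/k}$.
\item[(b)] If the plants in $\M$ extend holomorphically, with a common bound, to a fixed complex neighborhood of $\Omega$, then $\Reg(t)\le C(\log t)^{4k_0}$.
\item[(c)] If $\M$ lies in a finite-dimensional linear space, then $\Reg(t)\le C\log t$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Let $d_j\triangleq\|\hat\theta_j-\theta^*\|_0$. By (\ref{eq:reg}) and (\ref{eq:lip}),
\begin{equation}
\Reg(t)\le C+C\sum_{j:\,t_j<t}\big(1+2^j\,\E d_j^2\big).\label{eq:sum}
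\end{equation}
Let $\Lambda_j$ be the least $\Lambda\ge1$ such that $\|\theta-\theta'\|_M\le\Lambda\max(\|\theta-\theta'\|_0,\varepsilon_j)$ for all $\theta,\theta'\in\M$. The interpolation inequality $\|\delta\|_M\le C\|\delta\|_0^{1-M/k}\|\delta\|_k^{M/k}$ and the entropy bound for balls of $C^k$ \cite{KT} give
\begin{equation}
\Lambda_j\le C\varepsilon_j^{-M/k},\qquad\log|\Theta_j|\le C\varepsilon_j^{-n/k}.\label{eq:ent}
\end{equation}
Since $k>MP$, the condition $\varepsilon_j\Lambda_j^P\le c_0$ fails for only a bounded number of initial epochs. These add a constant to (\ref{eq:sum}).

For the other epochs, choose $\theta^\circ\in\Theta_j$ within $\varepsilon_j$ of $\theta^*$. A candidate $\theta$ is selected only if $\mathcal L_j(\theta)\le\mathcal L_j(\theta^\circ)$, which has conditional probability at most $\beta_j(\theta)$. Lemma \ref{lem:ls} and a union bound give
\[
\Pb\big(d_{j+1}\ge s\varepsilon_j\Lambda_j^P\big)\le\min\big(1,\,C|\Theta_j|e^{-cs^2}\big),\qquad s\ge0 .
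\]
Integration in $s$ yields
\begin{equation}
2^j\,\E d_{j+1}^2\le C\Lambda_j^{2P}\big(1+\log|\Theta_j|\big).\label{eq:mse}
\end{equation}
By (\ref{eq:ent}), the right side is at most $C2^{jk_0/k}$, and (\ref{eq:sum}) gives (a). Also $\sum_j\E d_j^2<\infty$, so $d_j\to0$ almost surely, and (\ref{eq:lip}) gives (\ref{eq:as}).

For (b), cover $\Omega$ by finitely many small balls centered in $\Omega$. By Cauchy's estimates, on each ball the Taylor polynomial of degree $j$ approximates any plant of $\M$ to within $C2^{-j}$ in $C^M$. On the intersection of a ball with $\Omega$, which is a convex body, Markov's inequality $\|\nabla\Pi\|_0\le Cj^2\|\Pi\|_0$ holds for polynomials $\Pi$ of degree at most $j$ \cite{Wil}. Hence $\Lambda_j\le Cj^{2M}$. Rounding the $O(j^n)$ Taylor coefficients, scaled by the radius, to precision $2^{-j}$ gives $\log|\Theta_j|\le Cj^{n+1}$. Now (\ref{eq:sum}) and (\ref{eq:mse}) give $\Reg(t)\le C(\log t)^{4MP+n+2}$, which implies (b).

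For (c), let $r$ be the dimension of the span of $\M$. Equivalence of norms gives $\Lambda_j\le C$. By comparison of volumes, at most $(2s+1)^r$ points of $\Theta_j$ lie within $s\varepsilon_j$ of $\theta^*$. Summing (\ref{eq:ls}) over shells gives
\[
\E d_{j+1}^2\le C\varepsilon_j^2\sum_{s=1}^\infty s^2(2s+1)^re^{-c(s-1)^2}\le C2^{-j}.
\]
There are $O(\log t)$ terms in (\ref{eq:sum}), which proves (c).
\end{IEEEproof}

Case (b) covers multi-layer neural network models with a fixed architecture, $\tanh$ activations, and bounded weights, subject to the rank bound. Case (c) covers models with fixed smooth basis functions, including the family in Proposition \ref{prop:lower}. If $(A,B)$ is controllable, the worst-case regret on that family thus falls from at least $c\sqrt t$ to $O(\log t)$ when the set point is replaced by a trajectory from Proposition \ref{prop:sines}, however small its amplitude.

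Knowledge of the class $\M$ can be removed by a complexity penalty, in the manner of \cite{BC}.

\begin{thm}\label{thm:all}
Let Assumptions \ref{A:traj} and \ref{A:PE} hold. There is a single certainty equivalent controller, without probing, such that for every smooth plant $\theta^*$ satisfying Assumption \ref{A:rank}, the convergence (\ref{eq:as}) holds and
\[
\Reg(t)=O(t^\epsilon)\qquad\text{for every }\epsilon>0.
\]
The implied constant depends on $\theta^*$ and $\epsilon$.
\end{thm}
\begin{IEEEproof}
Choose nondecreasing integers $L_j\to\infty$, with $L_0>k_0$ and $\M(k_0+1,L_0)$ nonempty. Let them grow so slowly that the following holds for all large $j$. First, $L_j\le j$. Second, the constants in (\ref{eq:lip}), Lemma \ref{lem:ls}, and (\ref{eq:ent}), for $L=L_j$ and all $k_0<k\le L_j$, lie in $[1/j,j]$. This choice does not involve $\theta^*$.

For $k_0<l\le L_j$, let $\Theta_{j,l}$ be a maximal $\varepsilon_j$-separated subset of $\M(l,L_j)$. Run Algorithm \ref{alg} from any $\hat\theta_0\in\M(k_0+1,L_0)$, but obtain $\hat\theta_{j+1}$ by minimizing
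\[
\mathcal L_j(\theta)+2^{jn/l}\qquad\text{over }k_0<l\le L_j,\ \theta\in\Theta_{j,l}.
\]

Fix $k>k_0$. For all large $j$, both $k\le L_j$ and $\theta^*\in\M(k,L_j)$ hold. Choose $\theta^\circ\in\Theta_{j,k}$ within $\varepsilon_j$ of $\theta^*$. A pair $(l,\theta)$ is selected with conditional probability at most
\[
\exp\big(\lambda2^{jn/k}-\lambda2^{jn/l}\big)\,\beta_j(\theta).
\]
Here $\beta_j(\theta)\le j$ and $\log|\Theta_{j,l}|\le j2^{jn/(2l)}$. For each of the finitely many $l<k$, the term $\lambda2^{jn/l}$ dominates. The probability of selecting any $l<k$ is therefore at most $4^{-j}$ for large $j$. In all cases $d_{j+1}\le2j$.

Candidates with $l\ge k$ belong to $\M(k,L_j)$. For large $j$, (\ref{eq:ls}) applies to them with $\Lambda=j2^{jM/(2k)}$. A union bound gives
\[
\Pb\big(l\ge k,\ d_{j+1}\ge s\varepsilon_j\Lambda^P\big)\le\exp\big(2\lambda2^{jn/k}-s^2/j\big).
\]
Integrating the smaller of this bound and $1$ gives $2^j\,\E d_{j+1}^2=O(j^{2P+1}2^{jk_0/k})$. For large $j$, the policy error on epoch $j$ is at most $jd_j+\varepsilon_j$. Its mean square is summable, which proves (\ref{eq:as}). By (\ref{eq:reg}),
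\[
\Reg(t)=O\big(t^{k_0/k}(\log t)^{2P+3}\big).
\]
The controller does not depend on $k$, and $k$ can be taken arbitrarily large.
\end{IEEEproof}

\section{Conclusion}

For smooth control affine plants with nondegenerate noise, reflected in a compact convex set and satisfying a rank condition, PE of one finite regressor along the desired trajectory is sufficient to learn the optimal tracking policy. The regressor is the same for all plants of given dimensions. No probing signal, desired control, or parametric model is needed for regret that grows more slowly than every power of time. This answers the excitation question of \cite{KDBD} in the stochastic, model-based setting considered here. The noise-free actor-critic update laws of \cite{KDBD} are not analyzed.

The integers $K$ and $k_0$ are computable, but the proof gives no useful estimate of them. The constants are not claimed to be uniform as the noise or the amplitude of the desired trajectory tends to zero. The controller searches a finite set of models and solves an HJB equation in each epoch, and its computational cost is not addressed. Finding the least sufficient order $K$, and extending the result to unbounded state spaces where stabilization must also be learned, remain open.

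\end{document}
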